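# A REPRESENTATION THEOREM OF ARBITRARY ORDER FOR THE ERROR OF RECURSIVE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The purpose of this paper is to describe the error of a recursive estimator with resetting to any polynomial accuracy. We start from Gerencsér's representation theorem [12] for the Djereveckii–Fradkov–Ljung scheme, in which the error is a weighted sum of ideal correction terms plus a residual of order $N^{-1/2-\varepsilon}$ in every $L_q$-norm. Our main result, Theorem 4.1, is an expansion with any number $K$ of terms and a residual of order $N^{-(K+1)\kappa}$, up to logarithms. Here $\kappa=1/2$ in the setting of [12], but every stable Jacobian is allowed. The initial value and all resettings enter through a single random vector. Exponential moments and $L^+$-mixing are not needed. Theorem 4.2 gives the best possible rate for the residual of [12], and Theorem 5.1 computes its asymptotic mean. In Section 6 we find the constant in the $\log N/N$ difference between the recursive and the off-line prediction error estimators of an ARMA process.

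**Keywords:** recursive estimation; stochastic approximation; $L$-mixing processes; strong approximation; asymptotic expansion; prediction error methods.

## 1 Introduction

The purpose of this paper is to determine how accurately the error of a recursive estimator can be expressed in terms of the driving noise. Such representations reduce questions about a nonlinear algorithm to questions about sums of weakly dependent variables. With control of all moments they are the basic tool in the analysis of regret in adaptive prediction and control, see [12].

Our main object is the Djereveckii–Fradkov–Ljung scheme, or DFL scheme, of [6, 17], with the resetting mechanism of [10]. Let $A^*$ be the Jacobian of the mean field at the target $x^*$, and let $-\alpha^*$ be the largest real part of its eigenvalues. Theorem 4.3 of Gerencsér [12] states that for $\alpha^*>1/2$
$$x_N-x^*=\sum_{n=1}^N\Big(\frac Nn\Big)^{A^*}\frac{h_n}{n}+r_N, \tag{1.1}$$
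where $h_n$ is the correction term frozen at $x^*$, and all $L_q$-norms of $r_N$ are $O(N^{-1/2-\varepsilon})$ with some $0<\varepsilon<1/2$. It is also observed there that the transient $N^{A^*}(x_0-x^*)$ prevents any rate better than $N^{-\alpha^*}$.

The *main result* of the present paper, Theorem 4.1, shows that this obstruction is finite-dimensional. Once a single random vector $\zeta$ is admitted, (1.1) can be continued to any order that the smoothness of the scheme permits. Under the hypotheses of [12] we get two terms and a residual of order $N^{-3/2}$, up to logarithms. The theorem holds for every $\alpha^*>0$ and under weaker conditions on the noise. It also covers the discrete-time frozen-parameter recursion of [12]. We do not treat continuous time.

Two *consequences* concern $r_N$ itself. Theorem 4.2 gives its optimal order. In particular, for partially stochastic Newton methods the error term $N^{-1/2-\varepsilon}$ of [12, Theorem 4.4] becomes $\log N/N$, the rate obtained in [11] for the special case of the ARMA recursive prediction error method. Theorem 5.1 shows, for independent noise, that the term of this order is deterministic. In Section 6 we compute it for ARMA processes and find that the bound of [11] cannot be improved.

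Among *earlier results*, first order representations of the Robbins–Monro process are classical, see [15]. The closest higher order result known to us is that of Dippon [5]. It represents the scalar Robbins–Monro process by linear, quadratic and cubic forms in the observation errors, with remainders down to $N^{-2}$. Random transient coefficients appear in L.-X. Zhang [20], as the leading term when $\alpha^*<1/2$. They also appear in the recent work of Wang [19] on Q-learning, where the drift is locally affine and the first correction to the Gaussian limit is found. For Markovian noise, limit theorems and Gaussian approximations based on the first order term are given in [1, 2, 7, 21]. We know of no earlier expansion of arbitrary order that passes the transient, or that allows on-line state dynamics and resetting. On the other hand, like [12] and unlike several of these papers, we assume moments of all orders.

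Three of our tools are standard: the ODE method [17, 10], Gordin's martingale approximation [13], and Perron's device of solving a linear equation partly forwards and partly backwards in time, see [4]. The last of these produces terms that are not adapted, and such terms must then be summed against the noise. The *additional idea* is to work with processes which, on each time interval $[n/c,cn]$, are finite combinations of adapted processes with arbitrary random coefficients.

## 2 Basic notions

We write $\|\cdot\|_q$ for the $L_q$-norm, $\mathcal M$ for the set of random vectors with finite moments of all orders, and $t^{A}=e^{A\log t}$. The following notions are from [8].

**Definition 2.1** *We write $X_n=O_M(\omega_n)$ if $\|X_n\|_q\le C_q\omega_n$ for every $q\ge1$, uniformly in $n$ and in any other running index. A process that is $O_M(1)$ is called $M$-bounded.*

We write $X_n=\tilde O_M(\omega_n)$ if $X_n=O_M(\omega_n\log^\ell(n+1))$ for some $\ell$. By Hölder's inequality such bounds can be multiplied.

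Let $(\mathcal F_n)$ be an increasing and $(\mathcal F_n^+)$ a decreasing family of $\sigma$-algebras, with $\mathcal F_n$ independent of $\mathcal F_n^+$.

**Definition 2.2** *An $(\mathcal F_n)$-adapted process $u$ is $L$-mixing if for all $q\ge1$*
$$\Gamma_q(u):=\sup_n\|u_n\|_q+\sum_{\tau\ge0}\gamma_q(\tau,u)<\infty,\qquad \gamma_q(\tau,u)=\sup_{n\ge\tau}\|u_n-\mathrm E(u_n|\mathcal F^+_{n-\tau})\|_q .$$

We also need two notions of our own. For $c\ge2$ let $W_n(c)$ be the set of integers in $[n/c,cn]$.

**Definition 2.3** *An array $Y_n(t)$, $n\ge1$, $t\in W_n(c)$, is slow if $Y_n(t)$ is $\mathcal F_t$-measurable and*
$$Y_n(t)=O_M(1),\qquad Y_n(t)-Y_n(t-1)=O_M(n^{-1/2}).$$
*A process $f$ has block sums $O_M(\omega_n)$ if, for each fixed $c$, $\sum_{t\in J}f_t=O_M(\omega_n)$ uniformly over intervals $J\subset W_n(c)$.*

## 3 The recursive estimation schemes

Let $D\subset\mathbb R^p$ be open, let $D_0\subset D$ be compact and let $x_0=\xi\in\operatorname{int}D_0$. Both algorithms below have the form
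$$x_{n-}=x_{n-1}+\frac1n(U_n+\delta_n),\qquad x_n=\begin{cases}x_{n-}&\text{if }x_{n-}\in\operatorname{int}D_0,\\ \xi&\text{otherwise.}\end{cases} \tag{3.1}$$
In the second case we say that a *resetting* occurs at time $n$. Each algorithm has a frozen-parameter field $H(n,x)$ and a mean field $G(x)$.

**Condition 3.1** *$G$ is continuously differentiable in $D$, $G(x^*)=0$ for some $x^*\in\operatorname{int}D_0$, and $A^*=G_x(x^*)$ satisfies*
$$\alpha^*:=\min_i\{-\Re\lambda_i(A^*)\}>0 .$$
*For each $x\in D_0$ the solution $y(v,x)$ of $\dot y=G(y)$, $y(0)=x$, exists for all $v\ge0$ and tends to $x^*$. Moreover $y(v,\xi)\in\operatorname{int}D_0$ for all $v\ge 0$.*

Fix an integer $K\ge1$.

**Algorithm DFL.** Here $\delta_n=0$ and
$$\phi_n=A(x_{n-1})\phi_{n-1}+B(x_{n-1})e_n,\qquad U_n=Q(x_{n-1},\phi_n), \tag{3.2}$$
where $Q(x,\cdot)$ is a polynomial of degree at most two and $\phi_0\in\mathcal M$ is $\mathcal F_0$-measurable. Let $\overline\phi_n(x)$ solve the state equation with constant parameter $x$ and zero initial state. Put $H(n,x)=Q(x,\overline\phi_n(x))$. On $D_0$ the mean field is $G(x)=\lim_n\mathrm EH(n,x)$.

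**Condition 3.2** *$A$, $B$ and the coefficients of $Q$ are $K+1$ times continuously differentiable in $D$. There are $C>0$ and $0<\lambda<1$ such that*
$$\|A(y_1)\cdots A(y_m)\|\le C\lambda^m\quad\text{for all }m\text{ and all }y_1,\dots,y_m\in D_0. \tag{3.3}$$
*The process $(e_n)$ is wide-sense stationary and $L$-mixing.*

**Algorithm DR.** Here $U_n=H(n,x_{n-1})$ with a given random field $H$, and $\delta_n$ is a perturbation.

**Condition 3.3** *$H(n,\cdot)$ is $K+1$ times continuously differentiable. The suprema of its derivatives of order $0,\dots,K+1$ over a compact neighbourhood of $D_0$ are $M$-bounded. For $x\in D_0$ we have $\mathrm EH(n,x)=G(x)$, and $H(\cdot,x)$ is $L$-mixing with $\Gamma_q$ bounded in $x$. The process $(\delta_n)$ is adapted and $M$-bounded, and $(|\delta_n|)$ has block sums $O_M(n^{1/2})$.*

Condition 3.1, together with Condition 3.2 or 3.3 respectively, will be called the *standard conditions of order $K$*.

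*Discussion of the conditions.* The hypotheses of [12, Theorem 4.3] imply the standard conditions of order 2, after a shift of the noise by one time step. Those hypotheses also include $\alpha^*>1/2$, a bound on $\mathrm E\exp(\varepsilon|e_n|^2)$ and $L^+$-mixing. None of the three is imposed here, so we shall prove the basic rate of convergence rather than quote it from [10].

From now on we take $x^*=0$, but we keep $x^*$ in the statements of the theorems. Put
$$h_n=H(n,x^*)+\delta_n .$$
In the DFL scheme $U_n$ depends on the whole past of the estimator, so its Taylor coefficients are indexed by lags. For a vector $\mathbf j=(j_1,\dots,j_d)$ of positive integers let $|\mathbf j|=j_1+\dots+j_d$. Given linear maps $g^{\mathbf j}$ and $u_n^{\mathbf j}$, define multilinear operations on processes by
$$g_d[X^1,\dots,X^d]_n=\sum_{|\mathbf j|\le n/2}g^{\mathbf j}\,\big(X^1_{n-j_1}\otimes\dots\otimes X^d_{n-j_d}\big), \tag{3.4}$$
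and likewise $u_d[X^1,\dots,X^d]_n$, with $u_n^{\mathbf j}$ in place of $g^{\mathbf j}$.

**Lemma 3.1** *Under the standard conditions of order $K$ there are $0<\rho<1$ and an $M$-bounded process $L_n\ge|U_n|+|\delta_n|$ with the following properties.*

*(i) Uniformly in $x\in D_0$, $\Gamma_q(H(\cdot,x))$ is bounded, $\mathrm EH(n,x)=G(x)+O(\rho^n)$, and*
$$|U_n-H(n,x)|\le L_n\Big(\rho^n+\sum_{j=1}^n\rho^j|x_{n-j}-x|\Big). \tag{3.5}$$

*(ii) There are constant maps $g^{\mathbf j}=O(\rho^{|\mathbf j|})$ and zero-mean $L$-mixing processes $u^{\mathbf j}$ with $\Gamma_q(u^{\mathbf j})\le C_q\rho^{|\mathbf j|}$ such that*
$$U_n+\delta_n=h_n+\sum_{d=1}^K(g_d+u_d)[x,\dots,x]_n+\varrho_n,\qquad|\varrho_n|\le L_n\Big(\rho^n+\sum_{j=1}^n\rho^j|x_{n-j}|^{K+1}\Big). \tag{3.6}$$
*The sum of $g^{\mathbf j}$ over all $\mathbf j$ of length $d$ is $G^{(d)}(x^*)/d!$.*

The proof is in the Appendix, where $g^{\mathbf j}$ and $u^{\mathbf j}$ are given explicitly. They do not depend on $K$, $\xi$ or $D_0$.

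## 4 Strong approximation of arbitrary order

We first define the terms of the expansion. For $n\ge2$ define $A_n^*=A^*+O(1/n)$ by $I+A_n^*/n=(n/(n-1))^{A^*}$. We say that $Z$ is *driven by* $f$ if $Z_n=Z_{n-1}+\frac1n(A_n^*Z_{n-1}+f_n)$ for $n\ge2$. Equivalently,
$$Z_N=(N/m)^{A^*}Z_m+\sum_{m<n\le N}(N/n)^{A^*}\frac{f_n}n,\qquad N\ge m\ge1. \tag{4.1}$$
The effects of delay and discretization are collected in
$$\Lambda[X]_n=g_1[X]_n-A_n^*X_{n-1},\qquad \Lambda[X]_1=0 .$$

Let
$$\kappa=\min(\alpha^*,1/2).$$
For $k\ge1$ let $\Pi_k$ be the spectral projection of $A^*$ belonging to the eigenvalues with $k\kappa\le-\Re\lambda_i<(k+1)\kappa$. Put $\Pi_{<k}=\sum_{i<k}\Pi_i$ and $\Pi_{\ge k}=I-\Pi_{<k}$. When the series converges, a particular process driven by $f$ is
$$(\mathcal G_kf)_N=\sum_{n=1}^N(N/n)^{A^*}\Pi_{\ge k}\frac{f_n}n-\sum_{n>N}(N/n)^{A^*}\Pi_{<k}\frac{f_n}n .$$
Given a random vector $\zeta\in\mathcal M$ with values in $\mathbb R^p$, define recursively
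$$z_N^{(k)}=(\mathcal G_kf^{(k)})_N+N^{A^*}\Pi_k\zeta, \tag{4.2}$$
where $f^{(1)}=h$ and, for $k\ge2$,
$$f^{(k)}=\Lambda[z^{(k-1)}]+\sum_{\substack{d\ge1\\k_1+\dots+k_d=k-1}}u_d[z^{(k_1)},\dots,z^{(k_d)}]+\sum_{\substack{d\ge2\\k_1+\dots+k_d=k}}g_d[z^{(k_1)},\dots,z^{(k_d)}]. \tag{4.3}$$
All $k_i$ are positive, so only $z^{(1)},\dots,z^{(k-1)}$ occur in (4.3).

**Theorem 4.1** *Consider Algorithm DFL or Algorithm DR under the standard conditions of order $K$. For every $\zeta\in\mathcal M$ and $k\le K$ the series in (4.2) converges in every $L_q$, and $z_N^{(k)}=\tilde O_M(N^{-k\kappa})$. There is a $\zeta\in\mathcal M$ such that*
$$x_N-x^*=z_N^{(1)}+\dots+z_N^{(K)}+\tilde O_M\big(N^{-(K+1)\kappa}\big). \tag{4.4}$$
*The components $\Pi_k\zeta$, $k\le K$, are almost surely unique and do not depend on $K$. If none of $\kappa,2\kappa,\dots,(K+1)\kappa$ is of the form $-\Re\lambda_i(A^*)$, then $\tilde O_M$ can be replaced by $O_M$.*

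*Discussion of the result.* The initial value, the truncation domain and the resettings enter the terms of (4.4) only through $\zeta$. If $\alpha^*>(K+1)/2$, then $\zeta$ does not occur, each $z_N^{(k)}$ is a finite sum of products of noise terms up to time $N$, and the residual is $O_M(N^{-(K+1)/2})$.

For a stochastic Newton method we have $A^*=-I$, $\kappa=1/2$ and $\Pi_2=I$. The terms are then
$$z^{(1)}_N=\frac1N\sum_{n\le N}h_n,\qquad z^{(2)}_N=\frac1N\Big(\zeta+\sum_{n\le N}f_n^{(2)}\Big),\qquad z_N^{(k)}=-\frac1N\sum_{n>N}f_n^{(k)}\quad(k\ge3).$$

Next we consider the residual $r_N$ defined by (1.1). Let $\nu$ be the size of the largest Jordan block of $A^*$ whose eigenvalue has real part $-\alpha^*$. As in [12], a method is *partially stochastic Newton* with respect to $x^1$, where $x=(x^1,x^2)$, if the first block row of $A^*$ is $(-I,0)$.

**Theorem 4.2** *Assume the standard conditions of order 1, with $\alpha^*>1/2$. Then for $N\ge2$*
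$$r_N=\begin{cases}O_M(N^{-1})&\text{if }\alpha^*>1,\\ O_M(N^{-1}\log^\nu N)&\text{if }\alpha^*=1,\\ O_M(N^{-\alpha^*}\log^{\nu-1}N)&\text{if }\alpha^*<1.\end{cases} \tag{4.5}$$
*For a partially stochastic Newton method*
$$x_N^1-x^{1*}=\frac1N\sum_{n=1}^Nh_n^1+O_M\Big(\frac{\log N}N\Big). \tag{4.6}$$

All four bounds are attained, see Sections 5 and 6.

*Discussion of mixing conditions.* In this section $L$-mixing is used only through inequality (7.1) of the Appendix. For the DFL scheme it is applied to products of at most two noise variables among the last $m$, and a bound $C_qm$ is needed. Suppose that $(e_n)$ is $M$-bounded and strongly mixing, with coefficients decaying faster than any power. Then this bound follows from the inequality $\|\mathrm E(X|\mathcal H)-\mathrm EX\|_q\le6\,\alpha(\mathcal H,\sigma(X))^{1/(2q)}\|X\|_{2q}$ of [18]. So both theorems hold for such wide-sense stationary noise as well.

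We prepare the proofs with three lemmas.

**Lemma 4.1** *(i) If $Y^1,\dots,Y^d$ are slow on $W_n(2c)$, then for $t\in W_n(c)$ and intervals $J\subset W_n(c)$*
$$g_d[Y^1,\dots,Y^d]_t=O_M(1),\qquad u_d[Y^1,\dots,Y^d]_t=O_M(1),$$
$$\Lambda[Y^1]_t=O_M(n^{-1/2}),\qquad\sum_{t\in J}u_d[Y^1,\dots,Y^d]_t=O_M(n^{1/2}).$$
*(ii) If the sums of $f_t$ over subintervals of $W_n(c)$ are $O_M(\omega_n)$, then those of $(n/t)^{A^*}f_t/t$ are $O_M(\omega_n/n)$. In particular, if $f$ has block sums $O_M(\omega_n)$, then*
$$\sum_{t=1}^N(N/t)^{A^*}\frac{f_t}t=\sum_{n=2^i\le N}(N/n)^{A^*}O_M(\omega_n/n). \tag{4.7}$$

**Proof:** The cut-off in (3.4) ensures that only times in $W_n(2c)$ occur. The first two bounds follow from Hölder's inequality. Since $\sum_jg^{(j)}=A^*$, we have
$$\Lambda[Y]_t=\sum_{j\le t/2}g^{(j)}\big(Y(t-j)-Y(t-1)\big)+O(1/t)\,Y(t-1),$$
which gives the third.

For the fourth, fix $\mathbf j$. The times $t\in J$ with $|\mathbf j|\le t/2$ form an interval. On it the weight $Y^1(t-j_1)\otimes\dots\otimes Y^d(t-j_d)$ is $\mathcal F_{t-1}$-measurable and $O_M(1)$, and its increments are $O_M(n^{-1/2})$. By Lemma 7.1 the contribution of $\mathbf j$ is $O_M(\rho^{|\mathbf j|}n^{1/2})$, which is summable over $\mathbf j$.

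Part (ii) follows by partial summation, since the supremum and the total variation of $t\mapsto(n/t)^{A^*}/t$ on $W_n(c)$ are $O(1/n)$. To get (4.7), cut $[1,N]$ at the powers of 2. ∎

**Lemma 4.2** *The probability of a resetting at time $n$ is $O(n^{-m})$ for every $m$. Moreover $x_n=O_M(n^{-a})$ with some $a>0$.*

**Proof:** Choose $\varepsilon_0>0$ so that the closed ball of radius $2\varepsilon_0$ about $0$ lies in $\operatorname{int}D_0$. The equilibrium is exponentially stable and $D_0$ is a compact subset of its domain of attraction. Hence the orbits starting in $D_0$ stay in a compact subset of $D$, on which $G$ is Lipschitz, and there is a $T>0$ with
$$|y(v,x)|\le\min(\varepsilon_0,|x|/2)\quad\text{for }v\ge T,\ x\in D_0. \tag{4.8}$$
Put $v(s,t)=\sum_{s<i\le t}1/i$, $n_0=\lceil e^{-3T}n\rceil$ and $n_1=\lceil e^{-3T/2}n\rceil$. For large $n$ both $v(n_0,n_1)$ and $v(n_1,n)$ exceed $T$.

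*A good event.* Take a $1/n$-net of $D_0$ consisting of $O(n^p)$ points of $D_0$. Let $\Omega_n$ be the event that $L_i\le n^{1/16}$ for all $i\le n$, that $\sum_{i\le n}|\delta_i|\le n^{3/4}$, and that
$$\Big|\sum_{i\in J}\big(H(i,x)-G(x)\big)\Big|\le n^{3/8}$$
for all net points $x$ and all intervals $J\subset[1,n]$ of length at most $\lceil\sqrt n\rceil$. The last sums are $O_M(n^{1/4})$ by Lemmas 3.1 and 7.1. Markov's inequality and a union bound give $P(\Omega_n^c)=O(n^{-m})$ for every $m$.

*Tracking.* We work on $\Omega_n$. Let $n_0\le s<t\le n$, with no resetting strictly between $s$ and $t$. Consider an interval $J=(b,b']\subset(s,t]$ of length at most $\lceil\sqrt n\rceil$, and a net point $x$ nearest to $x_b$. For $b\le i<b'$ we have $|x_i-x|\le Cn^{-7/16}$. Hence for $i\in J$, by (3.5),
$$|U_i-H(i,x)|+|G(x)-G(x_{i-1})|\le Cn^{1/16}\big(n^{-7/16}+\rho^{i-b}\big).$$
It follows that $|\sum_{i\in J}(U_i-G(x_{i-1}))|\le Cn^{3/8}$. Add up $O(\sqrt n)$ such intervals and sum by parts to get
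$$\Big|\sum_{s<i\le t'}\frac1i\big(U_i+\delta_i-G(x_{i-1})\big)\Big|\le Cn^{-1/8},\qquad s<t'\le t.$$
Since $v(s,t)\le3T$, the discrete Gronwall inequality gives
$$|x_{t-}-y(v(s,t),x_s)|\le Cn^{-1/8}. \tag{4.9}$$

*Resettings.* Let $n$ be large. The orbit of $\xi$ has positive distance from the complement of $\operatorname{int}D_0$. So by (4.9) a resetting in $(n_0,n]$ cannot be followed by another one up to time $n$. By (4.8) and (4.9), the first resetting after $n_0$, if it occurs at a time $t\le n$, satisfies $v(n_0,t)<T$. Thus there is no resetting in $(n_1,n]$ on $\Omega_n$. This proves the first claim.

Now apply (4.9) with $s=n_1$ and $t=n$. Since $x_n$ is bounded, we get
$$\|x_n\|_q\le\tfrac12\|x_{n_1}\|_q+C_qn^{-1/8}.$$
Choose $0<a\le1/8$ with $e^{3Ta/2}<2$. Induction on $n$ shows that $n^a\|x_n\|_q$ is bounded. ∎

By Lemma 4.2, $n(x_n-x_{n-})=O_M(n^{-m})$ for every $m$. Hence $x_n-x_{n-1}=O_M(1/n)$, and by (3.6) the process $x$ is driven by
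$$f=h+\Lambda[x]+\sum_{d=1}^Ku_d[x,\dots,x]+\sum_{d=2}^Kg_d[x,\dots,x]+\tilde\varrho. \tag{4.10}$$
Here $\tilde\varrho$ is adapted and $\tilde\varrho_n=\varrho_n+O_M(n^{-m})$ for every $m$. We choose $\tilde\varrho_1$ so that $f_1=x_1$. Then $x_N$ equals the left hand side of (4.7).

**Lemma 4.3** *We have $x_n=\tilde O_M(n^{-\kappa})$. If $\alpha^*>1/2$, then $x_n=O_M(n^{-1/2})$.*

**Proof:** Use (4.10) with $K=1$. By Lemma 7.1 and the condition on $\delta$, the process $h$ has block sums $O_M(n^{1/2})$. Since $x$ is slow, the same holds for $\Lambda[x]$ and $u_1[x]$. If $x_n=O_M(n^{-a})$, then $\tilde\varrho_n=O_M(n^{-2a})$, and (4.7) applies with $\omega_n/n=n^{-\min(1/2,2a)}$. Since
$$\|t^{A^*}\|\le Ct^{-\alpha^*}(1+\log t)^{\nu-1},\qquad t\ge1, \tag{4.11}$$
we get $x_N=\tilde O_M(N^{-\min(\kappa,2a)})$. Starting from Lemma 4.2, we reach $2a>\kappa$ in finitely many steps. If $\alpha^*>1/2$, the sum in the last step is $O_M(N^{-1/2})$. ∎

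**Proof of Theorem 4.1:** *Two classes of processes.* Call an array $F_n(t)$, $t\in W_n(c)$, *admissible* if it is adapted, $F_n(t)=O_M(n^{1/2})$, and its sums over subintervals are $O_M(n)$. Every adapted $M$-bounded array is admissible.

We write $X\in\mathcal S(a)$ if for each $c$ there is a representation
$$X_t=\sum_{i=1}^{r}\eta_{i,n}Y_{i,n}(t),\qquad t\in W_n(c), \tag{4.12}$$
with $r$ independent of $n$, slow arrays $Y_{i,n}$, and real random variables $\eta_{i,n}=\tilde O_M(n^{-a})$. The $\eta_{i,n}$ may depend on the entire noise sequence. The class $\mathcal I(a)$ is defined in the same way with admissible arrays. Both classes are linear spaces that decrease as $a$ increases. By Lemma 4.3 and its proof, and since $\kappa\le1/2$,
$$x\in\mathcal S(\kappa),\qquad h\in\mathcal I(\kappa),\qquad\tilde\varrho\in\mathcal I((K+1)\kappa). \tag{4.13}$$

**Lemma 4.4** *(i) If $X^i\in\mathcal S(a_i)$ and $a=a_1+\dots+a_d$, then*
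$$g_d[X^1,\dots,X^d]\in\mathcal I(a),\quad u_d[X^1,\dots,X^d]\in\mathcal I(a+\tfrac12),\quad\Lambda[X^1]\in\mathcal I(a_1+\tfrac12).$$
*(ii) If $w\in\mathcal I(k\kappa)$ and $\eta\in\mathcal M$, then the series defining $\mathcal G_kw$ converges in every $L_q$, and $Z_N=(\mathcal G_kw)_N+N^{A^*}\Pi_{\ge k}\eta$ belongs to $\mathcal S(k\kappa)$.*

*(iii) If $N^{A^*}\eta=\tilde O_M(N^{-k\kappa})$, then $\Pi_{<k}\eta=0$ almost surely.*

**Proof:** (i) Represent each $X^i$ on $W_n(2c)$. The coefficients do not depend on $t$, so multilinearity takes them outside. Their products are $\tilde O_M(n^{-a})$. For slow arguments, Lemma 4.1 shows that $g_d[\cdots]$, $n^{1/2}u_d[\cdots]$ and $n^{1/2}\Lambda[\cdot]$ are admissible on $W_n(c)$.

(ii) For some $\epsilon>0$ and all $t\ge1$,
$$\|t^{A^*}\Pi_{\ge k}\|\le Ct^{-k\kappa}(1+\log t)^p,\qquad\|t^{-A^*}\Pi_{<k}\|\le Ct^{k\kappa-\epsilon}. \tag{4.14}$$
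The process $w$ has block sums $\tilde O_M(n^{1-k\kappa})$. By (4.7) and (4.14), the finite sum in $(\mathcal G_kw)_N$ is $\tilde O_M(N^{-k\kappa})$. Cut the infinite sum into the blocks $(2^iN,2^{i+1}N]$, $i\ge0$. By Lemma 4.1 (ii) and (4.14), any subinterval of the $i$-th block contributes $2^{-i\epsilon}(1+i)^\ell\,\tilde O_M(N^{-k\kappa})$, with a fixed $\ell$. So the series converges and $Z_N=\tilde O_M(N^{-k\kappa})$.

Let $m$ be the first point of $W_n(c)$, and write $w_t=\sum_i\eta_{i,n}F_{i,n}(t)$ on $W_n(c)$. By (4.1),
$$Z_t=(t/m)^{A^*}Z_m+\sum_i\eta_{i,n}Y_{i,n}(t),\qquad Y_{i,n}(t)=\sum_{m<s\le t}(t/s)^{A^*}\frac{F_{i,n}(s)}s .$$
The columns of $(t/m)^{A^*}$ are deterministic slow arrays, and we take the coordinates of $Z_m$ as their coefficients. Each $Y_{i,n}$ is adapted, and it is $O_M(1)$ by Lemma 4.1 (ii). Its increment is $\frac1t(A_t^*Y_{i,n}(t-1)+F_{i,n}(t))=O_M(n^{-1/2})$. Thus $Z$ has the form (4.12).

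(iii) By (4.14), $\Pi_{<k}\eta=N^{-A^*}\Pi_{<k}N^{A^*}\eta=\tilde O_M(N^{-\epsilon})$. Let $N\to\infty$. ∎

*The terms of the expansion.* Use (4.3), (4.13) and Lemma 4.4. Induction on $k$ gives $f^{(k)}\in\mathcal I(k\kappa)$ and $z^{(k)}\in\mathcal S(k\kappa)$ for every $\zeta\in\mathcal M$. This proves the first assertion.

*Construction of $\zeta$.* We choose the components $\Pi_k\zeta$ one at a time, so that
$$R^{(k)}:=x-z^{(1)}-\dots-z^{(k)}\in\mathcal S((k+1)\kappa). \tag{4.15}$$
For $k=0$ this is contained in (4.13). Let $1\le k\le K$ and suppose that (4.15) holds for $k-1$. The components already chosen determine $f^{(1)},\dots,f^{(k)}$.

Substitute $x=z^{(1)}+\dots+z^{(k-1)}+R^{(k-1)}$ into the multilinear terms of (4.10) and expand. Give weight $i$ to $z^{(i)}$ and weight $k$ to $R^{(k-1)}$. The weight of a term is the sum of the weights of its arguments, increased by one for $\Lambda$ and for $u_d$. By Lemma 4.4 (i), a term of weight $i$ belongs to $\mathcal I(i\kappa)$.

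Since $g_d$ occurs only with $d\ge2$, every term containing $R^{(k-1)}$ has weight at least $k+1$. For $2\le i\le k$ the terms of weight $i$ add up to $f^{(i)}$. Hence
$$\hat f:=f-f^{(1)}-\dots-f^{(k)}\in\mathcal I((k+1)\kappa).$$
The process $R^{(k-1)}$ is driven by $f^{(k)}+\hat f$. So by (4.1)
$$R_N^{(k-1)}=(\mathcal G_kf^{(k)})_N+(\mathcal G_{k+1}\hat f)_N+N^{A^*}\eta$$
for some random vector $\eta$. Taking $N=1$ shows that $\eta\in\mathcal M$. The other three processes in this identity are $\tilde O_M(N^{-k\kappa})$, so $\Pi_{<k}\eta=0$ by Lemma 4.4 (iii). Define $\Pi_k\zeta=\Pi_k\eta$. Then
$$R_N^{(k)}=(\mathcal G_{k+1}\hat f)_N+N^{A^*}\Pi_{\ge k+1}\eta,$$
and Lemma 4.4 (ii) gives (4.15). The case $k=K$ is (4.4).

*Uniqueness.* Relation (4.4) implies the same relation with any $k\le K$ in place of $K$. Suppose it holds for $\zeta$ and $\zeta'$, and that $\Pi_{<k}(\zeta-\zeta')=0$. Then $N^{A^*}\Pi_k(\zeta-\zeta')=\tilde O_M(N^{-(k+1)\kappa})$, and Lemma 4.4 (iii) gives $\Pi_k(\zeta-\zeta')=0$.

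*Logarithms.* Under the last hypothesis of the theorem $\kappa\ne\alpha^*$, so $\alpha^*>1/2$ and Lemma 4.3 holds without logarithms. For $k\le K+1$ the first bound in (4.14) improves to $Ct^{-k\kappa-\epsilon}$, so the sums over blocks are dominated by geometric series. The whole proof then applies with $O_M$ in place of $\tilde O_M$. ∎

**Proof of Theorem 4.2:** By Lemma 4.3 the array $n^{1/2}x_t$ is slow. Take $K=1$ in (4.10), so that $\tilde\varrho_n=O_M(1/n)$. By Lemma 4.1,
$$f_n-h_n=O_M(n^{-1/2}),\qquad f-h\ \text{ has block sums }O_M(1). \tag{4.16}$$
Therefore (4.7) gives
$$r_N=\sum_{n=2^i\le N}(N/n)^{A^*}O_M(1/n),$$
and (4.5) follows from (4.11). For a partially stochastic Newton method the first block row of $(N/n)^{A^*}$ is $(n/N)(I,0)$, which gives (4.6). ∎

## 5 The asymptotic mean of the residual

In this section we identify the leading part of $r_N$ and show that Theorem 4.2 is sharp. We need a further condition.

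**Condition 5.1** *The algorithm is Algorithm DFL. The noise $(e_n)$, $n\in\mathbb Z$, is i.i.d., with $\mathcal F_n=\sigma(e_t:t\le n)$ and $\mathcal F_n^+=\sigma(e_t:t>n)$.*

By the remark at the end of the Appendix, we may take $h$ and the $u^{\mathbf j}$ to be jointly strictly stationary with mean zero, and
$$\gamma_q(\tau,h)\le C_q\rho^\tau,\qquad\gamma_q(\tau,u^{\mathbf j})\le C_q\rho^{|\mathbf j|+\tau}. \tag{5.1}$$
This changes $r_N$ by $N^{A^*}O_M(1)$, which affects none of the statements below. Let $P^*=\sum_{l\in\mathbb Z}\mathrm Eh_lh_0^T$, and let $S^*$ solve the usual Lyapunov equation
$$(A^*+I/2)S^*+S^*(A^*+I/2)^T+P^*=0. \tag{5.2}$$
Define
$$\beta=\frac12\sum_{a,b}\frac{\partial^2G}{\partial x_a\partial x_b}(x^*)\,S^*_{ab}+\sum_{j\ge1}\sum_{l\ge j}\mathrm E\big(u_n^{(j)}h_{n-l}\big). \tag{5.3}$$
Bias terms due to curvature and to correlated multiplicative noise are known for other step sizes, see [14, 16, 3]. The restriction $l\ge j$ reflects the on-line generation of the state.

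**Theorem 5.1** *Assume the standard conditions of order 2, with $\alpha^*>1/2$, and Condition 5.1.*

*(i) If $\alpha^*>1$, then $N\,\mathrm Er_N\to-(A^*+I)^{-1}\beta$.*

*(ii) If all eigenvalues of $A^*$ equal $-1$, then $N\,\mathrm Er_N/\log^\nu N\to(A^*+I)^{\nu-1}\beta/\nu!$.*

*(iii) For a partially stochastic Newton method, $\mathrm Er_N^1=\beta^1\log N/N+O(1/N)$ and*
$$x_N^1-x^{1*}=\frac1N\sum_{n=1}^Nh_n^1+\beta^1\frac{\log N}N+O_M\Big(\frac{\sqrt{\log N}}N\Big). \tag{5.4}$$

*Discussion of sharpness.* Take $A=0$, $B=I$ and $Q(x,\phi)=A^*x+|x|^2v+\phi$ in (3.2), with standard Gaussian noise, a small ball $D_0$ and $\xi=0$. Then $\beta=v\operatorname{Tr}S^*$ is an arbitrary vector. So (i) and (ii) show that the first two bounds in (4.5) are attained, the second for every $\nu$.

For the third, take $U_n=A^*x_{n-1}$, where $A^*$ is a single Jordan block with eigenvalue $-\alpha^*\in(-1,-1/2)$. This is a noise-free version of the example in [12]. For small $\xi$ there is no resetting, and $r_N=\prod_{n\le N}(I+A^*/n)\,\xi$. The matrix $N^{-A^*}\prod_{n\le N}(I+A^*/n)$ is a product of invertible factors $I+O(n^{-2})$, so it has an invertible limit. Hence $|r_N|$ has exact order $N^{-\alpha^*}\log^{\nu-1}N$ for suitable $\xi$.

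**Proof of Theorem 5.1:** *Reduction to a quadratic form.* Fix $0<\epsilon<\min(\alpha^*,1)-1/2$, so that $\|t^{A^*}\|\le Ct^{-1/2-\epsilon}$ for $t\ge1$. Let $z=\mathcal G_1h$, so that $x=z+r$. By (4.7), $z_n=O_M(n^{-1/2})$, and its increments are $O_M(1/n)$. By Theorem 4.2 and (4.16), $r_n=O_M(n^{-1/2-\epsilon})$, and its increments are $O_M(n^{-3/2})$. Thus $n^{1/2}z_t$ and $n^{1/2+\epsilon}r_t$ are slow.

By (4.10) with $K=2$ we have $f-h=w+\tilde w$, where
$$w=\Lambda[z]+u_1[z]+g_2[z,z],\qquad\tilde w=\Lambda[r]+u_1[r]+u_2[x,x]+g_2[r,x]+g_2[z,r]+\tilde\varrho .$$
By Lemma 4.1, $w$ has block sums $O_M(1)$ and $\tilde w$ has block sums $O_M(n^{-\epsilon})$.

*The mean of $w$.* We claim that
$$\mathrm Ew_n=\beta/n+O(n^{-1-\epsilon}). \tag{5.5}$$
First, $\mathrm E\Lambda[z]_n=0$. Secondly,
$$\mathrm Eu_1[z]_n=\sum_{j\le n/2}\ \sum_{j\le l<n}\mathrm E\Big(u_n^{(j)}\,\frac1{n-l}\Big(\frac{n-j}{n-l}\Big)^{A^*}h_{n-l}\Big).$$
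By (5.1) the covariances between $u_n^{(j)}$ and $h_{n-l}$ are $O(\rho^{j+l})$. The matrix between them is bounded, and it equals $I/n+O(l/n^2)$ for $l\le n/2$. So $\mathrm Eu_1[z]_n$ is $1/n$ times the second term of (5.3), up to $O(n^{-2})$.

Thirdly, $z_{n-j}=z_n+O_M(j/n)$ for $j\le n/2$. Hence
$$\mathrm Eg_2[z,z]_n=\tfrac12G^{(2)}(x^*)\,\mathrm E(z_n\otimes z_n)+O(n^{-3/2}).$$
Put $k_s=s^{-1}(n/s)^{A^*}$. For $0<s\le t\le n$,
$$\|k_s\|\le Cs^{-1}(s/n)^{1/2+\epsilon},\qquad\|k_t-k_s\|\le C(t-s)s^{-2}(s/n)^{1/2+\epsilon}.$$
In $\mathrm Ez_nz_n^T=\sum_{s,t\le n}k_s\mathrm E(h_sh_t^T)k_t^T$ replace both kernels by $k_{\min(s,t)}$, extend the summation to all lags, and pass to an integral. The covariances of $h$ decay geometrically, so each step costs $O(n^{-1-2\epsilon})$. The resulting integral $\int_0^nk_sP^*k_s^T\,ds$ equals $S^*/n$, by the substitution $s=ne^{-v}$. This proves (5.5).

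From (4.7) and (5.5) we get
$$\mathrm Er_N=\sum_{n=1}^N(N/n)^{A^*}\frac\beta{n^2}+\sum_{n=2^i\le N}(N/n)^{A^*}O(n^{-1-\epsilon}).$$
In case (i) the second sum is $o(1/N)$, and $N$ times the first tends to $\int_0^1s^{-A^*-2I}\beta\,ds=-(A^*+I)^{-1}\beta$. In case (ii) the second sum is $O(N^{-1}\log^{\nu-1}N)$, and $N$ times the first equals
$$\sum_{i<\nu}\frac{(A^*+I)^i\beta}{i!}\sum_{n\le N}\frac{\log^i(N/n)}n .$$
The inner sum is asymptotic to $\log^{i+1}N/(i+1)$, which proves (ii). In case (iii) we have $Nr_N^1=\sum_{n\le N}w_n^1+O_M(1)$, which gives the assertion on the mean.

*Fluctuations.* Let $V_i$ be the sum of $w_t$ over $2^{i-1}<t\le2^i$. We show that $(V_i)$ is $L$-mixing with respect to $(\mathcal F_{2^i},\mathcal F^+_{2^i})$. The exponential change of time is the one used in [12, Section 5]. The process is adapted and $M$-bounded.

Let $n=2^i$ and $m=2^{i-\tau}$, where $3\le\tau\le i$. A superscript $+$ on $h$, $u^{(j)}$ or $z$ will denote conditional expectation given $\mathcal F_m^+$. By independence, $z-z^+$ is adapted and equals $z_m$ at time $m$. It is driven by $h-h^+$, and $h_t-h_t^+=O_M(\rho^{t-m})$ for $t>m$. Hence, by (4.1), $n^{1/2}(n/m)^\epsilon(z_t-z_t^+)$ is slow on $W_n(4)$, uniformly in $m$.

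Define $V_i'$ like $V_i$, but with $z^+$ and $u^{(j)+}$. It is $\mathcal F_m^+$-measurable. Replacing $z$ by $z^+$ changes $V_i$ by $O_M((m/n)^\epsilon)$, by Lemma 4.1. Replacing $u^{(j)}$ by $u^{(j)+}$ then changes it by $O_M(n\rho^{n/4})$, by (5.1). Therefore
$$\|V_i-\mathrm E(V_i|\mathcal F_m^+)\|_q\le2\|V_i-V_i'\|_q\le C_q2^{-\epsilon\tau}.$$
Lemma 7.1 with constant weights gives $\sum_{2^i\le N}(V_i-\mathrm EV_i)=O_M(\sqrt{\log N})$. The last, incomplete block is $O_M(1)$, and (5.4) follows. ∎

## 6 An application

We now compare recursive and off-line estimation of an ARMA process. In this section $z$ denotes the backward shift. Let $y$ be the stationary solution of $B^*y=C^*e$, where $e$ is i.i.d. with mean 0, variance 1 and finite moments of all orders. Assume that
$$B^*=1+\sum_{i=1}^{p_1}b_i^*z^i,\qquad C^*=1+\sum_{i=1}^{p_2}c_i^*z^i,\qquad B^*C^*=\prod_\mu(1-\mu z),$$
where the $p_1+p_2$ numbers $\mu$ are distinct and $0<|\mu|<1$. Put $\chi_\mu=1$ if $1-\mu z$ divides $C^*$, and $\chi_\mu=0$ otherwise. Let $\theta^*=(b^*,c^*)$ and
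$$\Psi(z)=\Big(\frac z{B^*},\dots,\frac{z^{p_1}}{B^*},-\frac z{C^*},\dots,-\frac{z^{p_2}}{C^*}\Big)^T=\sum_{l\ge1}\Psi_lz^l .$$

The *recursive prediction error method* updates $x_n=(\theta_n,R_n)$ by (3.1), with
$$U_n=\big(-R_{n-1}^{-1}\psi_n\varepsilon_n,\ \psi_n\psi_n^T-R_{n-1}\big),$$
$$(C_{n-1}\varepsilon)_n=(B_{n-1}y)_n,\qquad(C_{n-1}\psi)_n=\varphi_n:=(y_{n-1},\dots,y_{n-p_1},-\varepsilon_{n-1},\dots,-\varepsilon_{n-p_2})^T.$$
Here $B_{n-1}$ and $C_{n-1}$ are the polynomials with coefficients $\theta_{n-1}$. This is a smooth DFL scheme whose state consists of recent values of $e,y,\varepsilon,\psi$. We assume that $D_0$ and $\xi$ satisfy Condition 3.1 and (3.3). This holds, for example, if $D_0$ is a small ball about $x^*$ and $\xi$ is close to its centre.

Let $\hat\theta_N$ be the off-line prediction error estimator. By [9], restated as Theorem 2.2 of [12], it satisfies
$$\hat\theta_N-\theta^*=\frac1N\sum_{n\le N}h_n^1+O_M(N^{-1}). \tag{6.1}$$
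The result of [11] is $\theta_N-\hat\theta_N=O_M(\log N/N)$.

**Theorem 6.1** *Under the above conditions*
$$\theta_N-\hat\theta_N=\beta^1\frac{\log N}N+O_M\Big(\frac{\sqrt{\log N}}N\Big),\qquad\mathrm E\theta_N-\theta^*=\beta^1\frac{\log N}N+O\Big(\frac1N\Big).$$
*Here $\beta^1$ is the unique solution of the equations*
$$\Psi(\mu)^T\beta^1=\chi_\mu\frac{\mu^2}{1-\mu^2}+\frac\mu{C^*(\mu)}\sum_{\mu'}\frac{C^*(\mu)-C^*(\mu')}{\mu-\mu'}, \tag{6.2}$$
*one for each $\mu$. The sum runs over all $p_1+p_2$ numbers $\mu'$, and the quotient is read as a derivative when $\mu'=\mu$.*

*Discussion of the result.* For AR and MA(1) processes (6.2) gives $\beta^1=0$. For an MA(2) process we have $\sum_{\mu'}\mu'=-c_1^*$ and $C^*(\mu)=(1-\mu^2)(1-c_2^*)$. Hence
$$\beta^1=-\big(c_1^*(2-c_2^*),\ 1+c_2^*\big)^T .$$
This is never zero, since $|c_2^*|<1$. So the rate in [11] and in (4.6) is exact. The bias of the recursive estimator is then of larger order than that of the off-line estimator.

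**Proof:** *The mean field.* Unless stated otherwise, $\psi_n$ and $\varphi_n$ now denote the stationary processes frozen at $\theta^*$, and $\varepsilon_n''$ is the Hessian of the frozen prediction error at $\theta^*$. Thus $\psi=\Psi e$ and $\varphi=C^*\psi$. With $R=\mathrm E\psi_n\psi_n^T$ we have $x^*=(\theta^*,R)$ and
$$h_n=(-R^{-1}\psi_ne_n,\ \psi_n\psi_n^T-R).$$
Write $x-x^*=(\vartheta,\Delta)$, and put $X\vartheta=\mathrm E(\varepsilon_n''\vartheta\psi_n^T+\psi_n\vartheta^T\varepsilon_n'')$. All derivatives of the frozen prediction error at time $n$ are independent of $e_n$. Taylor expansion therefore gives $G^2=X\vartheta-\Delta$ to first order, and
$$G^1=-\vartheta+R^{-1}\Big((\Delta-X\vartheta)\vartheta+\tfrac12\mathrm E\big(\psi_n\,\vartheta^T\varepsilon_n''\vartheta\big)\Big)$$
to second order. So the method is partially stochastic Newton, with $\alpha^*=1$. By Theorem 5.1 (iii) and (6.1), it remains to evaluate (5.3).

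*The two terms of $\beta^1$.* The blocks of (5.2) read $S^{11}=P^{11}=R^{-1}$ and $S^{21}-XS^{11}=P^{21}$. Also $\mathrm Eh_n^2h_{n-l}^1=0$ for $l\le0$. Hence $R$ times the first term of $\beta^1$ is
$$\tfrac12\mathrm E\big(\psi_n\operatorname{Tr}(R^{-1}\varepsilon_n'')\big)+\sum_{l\ge1}\mathrm E\big(\psi_n\psi_n^Th_{n-l}^1\big).$$

Let $1/C^*=\sum_ka_kz^k$. The on-line quantities satisfy the identity $(C^*\varepsilon)_n=(C^*e)_n+\varphi_n^T(\theta_{n-1}-\theta^*)$. So the first block of $g^{(k+1)}+u_n^{(k+1)}$ maps $(\vartheta,\Delta)$ to $-a_kR^{-1}\psi_n\varphi_{n-k}^T\vartheta$, plus $e_n$ times an $\mathcal F_{n-1}$-measurable term. Neither the latter term nor $g^{(k+1)}$ contributes to (5.3). Hence $R$ times the second term of $\beta^1$ is
$$-\sum_{k\ge0}\sum_{l>k}a_k\,\mathrm E\big(\psi_n\varphi_{n-k}^Th_{n-l}^1\big).$$

Since $\psi_n=\sum_ka_k\varphi_{n-k}$, only the pairs $1\le l\le k$ survive when the two expressions are added. For these pairs $\varphi_{n-k}^TR^{-1}\psi_{n-l}$ is $\mathcal F_{n-l-1}$-measurable, and $\mathrm E(\psi_ne_{n-l}|\mathcal F_{n-l-1})=\Psi_l$. Thus
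$$R\beta^1=\tfrac12\mathrm E\big(\psi_n\operatorname{Tr}(R^{-1}\varepsilon_n'')\big)-\sum_{1\le l\le k}a_k\Psi_l\,\mathrm E\big(\varphi_{n-k}^TR^{-1}\psi_{n-l}\big). \tag{6.3}$$

*Evaluation.* For power series let $\langle\cdot,\cdot\rangle$ be the sum of the products of corresponding coefficients, so that $R=\langle\Psi,\Psi^T\rangle$. The functions $k_\mu=\mu z/(1-\mu z)$ form a basis of the span of the components of $\Psi$. Those with $\chi_\mu=1$ span the same space as the last $p_2$ components. If $F(0)=0$, then $\langle F,k_\mu\rangle=F(\mu)$. In particular $k_\mu=\Psi^TR^{-1}\Psi(\mu)$.

Let $\Psi_C$ be $\Psi$ with its first $p_1$ components set to zero. Expanding $(B/C)y$ about $\theta^*$ gives $\frac12\vartheta^T\varepsilon''\vartheta=(\Psi_C^T\vartheta)(\Psi^T\vartheta)e$. So the first term of (6.3) is $\langle\Psi,F_1\rangle$, where
$$F_1=\Psi_C^TR^{-1}\Psi,\qquad F_1(\mu)=\chi_\mu k_\mu(\mu)=\chi_\mu\frac{\mu^2}{1-\mu^2}.$$

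The expectation in the second term of (6.3) is $\operatorname{Tr}(R^{-1}\langle F\Psi,\Psi^T\rangle)$ with $F=z^{k-l}C^*$. This trace is unchanged if the basis $\Psi$ is replaced by $(k_\mu)$ and $R$ by the new Gram matrix. Since $\langle Fk_\mu,k_{\mu'}\rangle=F(\mu')\langle k_\mu,k_{\mu'}\rangle$, it equals $\sum_{\mu'}F(\mu')$. So the second term of (6.3), including its sign, is $\langle\Psi,F_2\rangle$, where
$$F_2(z)=-\sum_{\mu'}C^*(\mu')\sum_{1\le l\le k}a_kz^l\mu'^{\,k-l}=\frac z{C^*(z)}\sum_{\mu'}\frac{C^*(z)-C^*(\mu')}{z-\mu'}.$$
Now (6.3) says that $\langle\Psi,\Psi^T\beta^1-F_1-F_2\rangle=0$. Testing against the basis $(k_\mu)$ instead gives the equivalent system (6.2). ∎

**Conclusion.** The error of the DFL scheme with resetting has an expansion of any order permitted by its smoothness, for every stable Jacobian. The first two terms settle the size of the residual in the standard approximation. We have not determined the exact logarithmic factors in (4.4) in the resonant case, nor a limit law for the last term of (5.4).

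## 7 Appendix: Auxiliary results

The first lemma applies Gordin's decomposition [13]. The solution of the Poisson equation is used in the same way in [1].

**Lemma 7.1** *Let $u$ be a zero-mean $L$-mixing process, and let $w_t$ be $\mathcal F_{t-1}$-measurable. Then for $q\ge2$ and $0\le n<m$*
$$\Big\|\sum_{n<t\le m}u_tw_t\Big\|_q\le C_q\Gamma_{2q}(u)\Big((m-n)^{1/2}\max_{n<t\le m}\|w_t\|_{2q}+\sum_{n<t<m}\|w_{t+1}-w_t\|_{2q}\Big).$$

**Proof:** The variable $\mathrm E(u_{t+\tau}|\mathcal F_t^+)$ has mean zero and is independent of $\mathcal F_t$. So $\|\mathrm E(u_{t+\tau}|\mathcal F_t)\|_q\le\gamma_q(\tau,u)$, and
$$\sum_{\tau\ge0}\|\mathrm E(u_{t+\tau}|\mathcal F_t)\|_q\le\Gamma_q(u)\quad\text{for all }q\text{ and }t. \tag{7.1}$$
Put $\pi_t=\sum_{\tau\ge1}\mathrm E(u_{t+\tau}|\mathcal F_t)$. Then $d_t=u_t+\pi_t-\pi_{t-1}$ is a martingale difference with $\|d_t\|_{2q}\le2\Gamma_{2q}(u)$. Apply Burkholder's inequality to $\sum d_tw_t$ and partial summation to $\sum(\pi_{t-1}-\pi_t)w_t$. Hölder's inequality completes the proof. ∎

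**Proof of Lemma 3.1:** *Algorithm DR.* For $\mathbf j=(1,\dots,1)$ of length $d$, let $g^{\mathbf j}$ and $u_n^{\mathbf j}$ be the mean and the centred part of $\partial_x^dH(n,0)/d!$. Set all other coefficients to zero. The statement follows from Condition 3.3 and Taylor's formula, provided that these derivatives are $L$-mixing. We regard this proviso as part of Condition 3.3: *the processes $\partial_x^dH(\cdot,x^*)$, $1\le d\le K$, are $L$-mixing.*

*Algorithm DFL: a series for $U_n$.* By (3.3), the initial state changes $U_n$ by at most $\lambda^n$ times an $M$-bounded process. This is covered by the terms $L_n\rho^n$, so we omit it. Put $T_0=1$ and $e_{n,0}=1$, and for $i\ge1$ put
$$T_i=A(y_1)\cdots A(y_{i-1})B(y_i),\qquad e_{n,i}=e_{n-i+1}.$$
Then $\phi_n=\sum_{i=1}^nT_ie_{n,i}$, evaluated at $y_s=x_{n-s}$. With $m=\max(i,l,1)$ we obtain
$$U_n=\sum_{0\le i,l\le n}\Theta_{il}(x_{n-1},\dots,x_{n-m})\,(e_{n,i}\otimes e_{n,l}). \tag{7.2}$$
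Here $\Theta_{il}(y_1,\dots,y_m)$ is a coefficient of $Q(y_1,\cdot)$ composed with $T_i\otimes T_l$. It is deterministic and does not depend on $n$. The same formula with all arguments equal to $x$ gives $H(n,x)$.

*Estimates for $\Theta_{il}$.* Each variable occurs in at most three factors. A derivative of order at most $K+1$ is thus a sum of boundedly many products, in which the strings of matrices $A$ are interrupted at no more than $K+1$ places. By (3.3), all these derivatives are $O(\lambda^m)$ on $D_0^m$. The factors are Lipschitz on $D_0$, so changing one factor at a time also gives
$$\|\Theta_{il}(y)-\Theta_{il}(y')\|\le C\lambda^m\sum_{s\le m}|y_s-y_s'|. \tag{7.3}$$
Let $\Theta_{il}^{\mathbf j}=\partial_{y_{j_1}}\cdots\partial_{y_{j_d}}\Theta_{il}(0)/d!$ for $d\le K$. This vanishes unless $|\mathbf j|\le Km$. The Taylor remainder of order $K$ is at most
$$Cm^{K+1}\lambda^m\max_{s\le m}|y_s|^{K+1}. \tag{7.4}$$
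If all $y_s$ lie in a fixed ball about $0$ contained in $D_0$, this is Taylor's formula. Otherwise it follows from the bounds on $\Theta_{il}$ and on its Taylor polynomial.

*The coefficients.* By wide-sense stationarity, $c_{il}=\mathrm E(e_{n,i}\otimes e_{n,l})$ does not depend on $n\ge m$. Put $v_n^{il}=e_{n,i}\otimes e_{n,l}-c_{il}$ for $n\ge m$, and $v_n^{il}=0$ for $n<m$. For $\tau\ge m$, replace each noise factor by its conditional expectation given $\mathcal F^+_{n-\tau}$. This gives
$$\gamma_q(\tau,v^{il})\le C_q\big(\gamma_{2q}(\tau-i+1,e)+\gamma_{2q}(\tau-l+1,e)\big),$$
and hence $\Gamma_q(v^{il})\le C_qm$. Define
$$g^{\mathbf j}=\sum_{i,l\ge0}\Theta_{il}^{\mathbf j}c_{il},\qquad u_n^{\mathbf j}=\sum_{i,l\ge0}\Theta_{il}^{\mathbf j}v_n^{il}. \tag{7.5}$$

Choose $\rho<1$ with $\lambda<\rho^{2K}$. Only terms with $m\ge|\mathbf j|/K$ occur in (7.5), which gives the stated bounds on $g^{\mathbf j}$ and $\Gamma_q(u^{\mathbf j})$. The bounds on $\Gamma_q(H(\cdot,x))$ and on $\mathrm EH(n,x)-G(x)$ follow in the same way, with $G(x)=\sum_{i,l}\Theta_{il}(x,\dots,x)c_{il}$. Differentiating this series term by term identifies the sums of the $g^{\mathbf j}$.

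Finally, the process
$$\sum_{0\le i,l\le n}m^{K+1}(\lambda/\rho^{2K})^m\big(1+|e_{n,i}|\,|e_{n,l}|\big)$$
is $M$-bounded, and we include a large multiple of it in $L_n$. Then (7.3) gives (3.5), and (7.4) gives the sum in the bound for $\varrho_n$. Two further groups of terms enter $\varrho_n$: those with $|\mathbf j|>n/2$, and those with $m>n$ in $g^{\mathbf j}$. All of them have $m>n/(2K)$, so together they are at most $L_n\rho^n$. ∎

*Remark.* Under Condition 5.1 we can use the formula $v_n^{il}=e_{n,i}\otimes e_{n,l}-c_{il}$ for all $n$, and take $h_n=\sum_{i,l}\Theta_{il}(0)v_n^{il}$. The added terms have $m>n$ and are absorbed in $\varrho_n$. The resulting processes are jointly strictly stationary with mean zero. Terms with $m\le\tau$ are $\mathcal F^+_{n-\tau}$-measurable, and $2Km\ge|\mathbf j|+\tau$ for all other terms that occur. This gives (5.1).
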